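# One Extra Dimension Removes the Bad Local Optima of Structured Variational Inference for Dynamic Latent Space Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Existing risk bounds for variational inference in dynamic latent space models concern the global maximizer of a nonconvex evidence lower bound (ELBO). We determine when they also hold for the points that an algorithm finds. For the Gaussian likelihood, the answer changes sharply at the true latent dimension $d$. In dimension $d$, the structured mean-field ELBO can have exponentially many local maxima whose squared error is at least of the order of the square root of the minimax rate. In any fixed dimension $p\ge d+1$, with a ridge of constant size, every local maximum attains the minimax rate, up to an additive term $n^{-2}$ for networks with $n$ nodes. Damped coordinate ascent attains this rate from a single random start, and comparing ELBO values adapts to unknown smoothness. The proof rests on a conservation law satisfied by all critical points of the ELBO. For the logistic likelihood, we obtain the same bound for all local maxima of a penalized ELBO once $p$ exceeds a constant.

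## 1 Introduction

Latent space models (Hoff et al., 2002) describe a network by placing its nodes in a Euclidean space. Their dynamic versions let the nodes move, so that information is shared between time points (Sarkar and Moore, 2005; Sewell and Chen, 2015). For large networks they are often fitted by coordinate ascent variational inference (CAVI).

Consider $n$ nodes observed at $T$ times. The law of the edge variable $Y_{ijt}$ depends on the inner product $x_{it}'x_{jt}$ of two positions in $\mathbb R^p$, and the prior $\pi$ is the Gaussian random walk
$$
x_{i1}\sim N(0,\sigma_0^2I_p),\qquad x_{i(t+1)}\mid x_{it}\sim N(x_{it},\tau^2I_p).\tag{1}
$$
Zhao, Bhattacharya, Pati and Mallick (2024) studied the structured mean-field (SMF) family, which factorizes over nodes but not over time. They derived a minimax lower bound and showed that the best SMF approximation matches it up to a logarithm. Their guarantee, like those of Liu and Chen (2022) and Loyal (2024), is for the global optimizer. They note that the objective may have many local optima and suggest multiple random starts. This leaves open whether the output of the algorithm is a good estimator.

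Available algorithmic theory does not settle the question. General convergence results for CAVI require weak dependence between blocks or log-concavity (Bhattacharya et al., 2023; Arnese and Lacker, 2024; Lavenant and Zanella, 2024). Statistical guarantees for its iterates are known in static block models (Zhang and Zhou, 2020; Sarkar et al., 2021). For static latent space models, gradient methods have been analyzed from a spectral initialization (Ma et al., 2020; Tian et al., 2026).

Static low-rank least squares typically has no spurious local optima, even at the true rank (Ge et al., 2017). Time creates a new obstruction. Each snapshot determines its positions only up to an orthogonal matrix, and the orthogonal group has two components. A fit may therefore use opposite orientations in two periods, joined by a short stretch in which the configuration collapses. We call this stretch a *wall*. We show that walls can be stable at the true dimension, and that one more dimension removes them together with every other bad local optimum.

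Raising the rank to remove local optima goes back to Burer and Monteiro (2003). We use the observation that rank deficiency turns second-order stationarity into a global certificate (Journée et al., 2010). The closest landscape result is that of McRae and Boumal (2024), who show that two extra dimensions suffice for noiseless orthogonal synchronization on any connected graph. Their bounds with noise involve the inverse spectral gap of the graph, which is of order $T^2$ for a path. Criscitiello (2026) treats a static distance model by doubling the dimension. In our problem the configurations can degenerate, noise can make every fitted configuration full rank, and the constants must not depend on $T$.

Our contributions are as follows.

1. At $p=d$, we construct exponentially many local optima with suboptimal risk, even when $\tau$ is tuned optimally (Theorem 2).
2. For $p\ge d+1$ and the Gaussian likelihood, we prove the minimax rate for every second-order stationary point (Theorem 3). The threshold $d+1$ is therefore exact.
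3. We show that damped CAVI reaches such a point from almost every start, and that the ELBO can select $\tau$ (Theorem 4).
4. We extend the landscape result to the Bernoulli likelihood with a larger constant dimension (Theorem 5).

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms, and $\langle\cdot,\cdot\rangle$ for the trace inner product. The matrix $Z^\circ$ is $Z$ with its diagonal set to zero, and $\nabla f_t=f_{t+1}-f_t$. Constants $c,C>0$ may change between lines. They may depend on the fixed quantities $d,p,b,\kappa,\alpha,\sigma,\sigma_0$, but not on $n,T,L,h$.

## 2 Local Optima of Dynamic Latent Space Models

### 2.1 Modeling Framework

The matrices $Y_t$ are symmetric with zero diagonal, and the $Y_{ijt}$ are independent over $i<j$ and $t$. Let $X_t^*\in\mathbb R^{n\times d}$ have rows $x_{it}^*$, and put $\Theta_t^*=X_t^*X_t^{*\prime}=(\theta^*_{ijt})$. We consider two models.

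* **(G)** $Y_{ijt}=\theta_{ijt}^*+E_{ijt}$, where $\mathbf E e^{sE_{ijt}}\le e^{\sigma^2s^2/2}$ for all $s$. The model is fitted with a Gaussian likelihood of variance $\sigma^2$.
* **(B)** $Y_{ijt}\sim\mathrm{Bernoulli}\{\psi(\theta^*_{ijt})\}$, where $\psi$ is the logistic function. Here $E_{ijt}=Y_{ijt}-\psi(\theta^*_{ijt})$.

In both, $E_{iit}=0$. Model (G) includes binary random dot product graphs, for which Loyal (2025) uses a Gaussian working likelihood. The directed Gaussian model reduces to (G) by averaging $Y_{ijt}$ and $Y_{jit}$.

We assume that, for all $i$ and $t$,
$$
|x_{it}^*|^2\le b,\qquad |\nabla x^*_{it}|\le\delta:=\frac{L}{nT},\qquad X_t^{*\prime}X_t^*\succeq\kappa nI_d.\tag{2}
$$
The first two conditions are those of Zhao et al. (2024). The third is additional. It says that $d$ is the true dimension, and it is also used by Ma et al. (2020) and Loyal (2025). Throughout, $\log T\le n$ and $L\le T\sqrt n$. For larger $L$, pooling over time does not improve the minimax rate. Define
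$$
h_*=\min\{\lceil(n\delta^2)^{-1/3}\rceil,T\},\qquad \epsilon_{n,T}^2=\frac1{nh_*}\asymp\frac{L^{2/3}}{n^{4/3}T^{2/3}}+\frac1{nT}.
$$
The risk of a distribution $q$ on the latent positions is
$$
\mathcal R(q)=\frac1{n(n-1)T}\sum_t\sum_{i\ne j}\mathbf E_q(x_{it}'x_{jt}-\theta_{ijt}^*)^2 .
$$
It dominates the squared error of the variational mean of the inner products.

### 2.2 The Structured Mean-field Objective

Let $\mathcal Q$ consist of the products $q=\prod_iq_i$, where $q_i=N(m_i,\Sigma_i)$ is a nondegenerate Gaussian law for the whole trajectory of node $i$. Write $m_{it}$ and $\Sigma_{it}$ for the mean and covariance of $x_{it}$. All SMF coordinate updates are Gaussian, so $\mathcal Q$ contains all their fixed points.

Fix a likelihood power $\alpha\in(0,1]$, and set
$$
\begin{aligned}
\text{(G):}&\quad a=\alpha/\sigma^2,&&\tilde Y=Y,&&\Psi(s)=s/2,&&\rho(s)=0;\\
\text{(B):}&\quad a=\alpha,&&\tilde Y=Y-1/2,&&\Psi(s)=\log\{2\cosh(\sqrt s/2)\},&&\rho(s)=n(s-b)_+^3 .
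\end{aligned}
$$
We index the transition variance by a bandwidth $h\in\{1,\dots,T\}$ through
$$
\tau^2=1/(a\lambda),\qquad\lambda=nh^2 .
$$
The choice $h=h_*$ is the oracle tuning of Zhao et al. (2024), up to logarithms. For $\mu\ge0$, we minimize
$$
F(q)=\frac12\sum_t\sum_{i\ne j}\Big[\Psi\{\mathbf E_q(x_{it}'x_{jt})^2\}-\tilde Y_{ijt}m_{it}'m_{jt}\Big]+\frac{D_{KL}(q\|\pi)}a+\frac12\sum_{i,t}\Big\{\mu\mathbf E_q|x_{it}|^2+\rho(|m_{it}|^2)\Big\}.\tag{3}
$$
Without the last sum, $-aF$ is the fractional ELBO under (G), up to a constant. Under (B), it is the tangent-transform ELBO (Jaakkola and Jordan, 2000) with its auxiliary parameters optimized out.

The last sum prevents a single node from occupying a latent direction by itself, which the absence of self-loops would otherwise permit. The ridge $\mu$ preserves conjugacy. It can be taken to be a constant, whereas the information per position is of order $n$. A row penalty like $\rho$ was used for matrix completion by Ge et al. (2016).

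We call $q\in\mathcal Q$ **stable** if it is a critical point of $F$ and the Hessian of $F$ in the means, with covariances held fixed, is positive semidefinite. Every local minimizer of $F$ is stable.

### 2.3 Lower Bounds to the Risk

The minimax bound of Zhao et al. (2024) is over a larger class than (2), so we first record that the benchmark is unchanged.

**Proposition 1 (Minimax lower bound).** *Suppose $\kappa\le b/(4d)$ and $n\ge 4d$. Under (B), or under (G) with $N(0,\sigma^2)$ errors,*
$$
\inf_{\hat\theta}\sup_{X^*\text{ satisfying }(2)}\mathbf E\,\frac1{n(n-1)T}\sum_t\sum_{i\ne j}(\hat\theta_{ijt}-\theta^*_{ijt})^2\ge c\,\epsilon_{n,T}^2 .
$$

Local optima at the true dimension can be much worse.

**Theorem 2 (Bad local optima at the true dimension).** *Consider (G) with $p=d$, $h=h_*$ and any fixed $\mu\ge0$. Suppose $T=o(n^2)$ and $15\sqrt d\,n\le L=o(T\sqrt n)$. There are an integer $k\ge1$ with $k\asymp L/n$, and a truth satisfying (2) with $b,\kappa$ depending only on $d$, such that the following holds for large $n$ with probability at least $1-e^{-n}$.*

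*The objective $F$ has at least $2^{k-1}$ local minimizers, no two of which differ by a common orthogonal transformation. Each lies in an open set that CAVI never leaves, with or without damping, and on which*
$$
\mathcal R(q)\ge c\,\epsilon_{n,T}.
$$

The lower bound is $\epsilon_{n,T}$, while the minimax rate is $\epsilon_{n,T}^2$. For fixed Lipschitz trajectories sampled at $T$ times, $L\asymp n$ and the two rates are $(nT)^{-1/3}$ and $(nT)^{-2/3}$. The proof bounds the error of the variational mean itself, and it covers the unpenalized ELBO $\mu=0$.

In the construction, periods of strong and weak signal alternate. A wall is cheap in a weak period and cannot cross a strong one. The same mechanism pins interfaces in phase-transition models (Matano, 1979; Kohn and Sternberg, 1989).

## 3 Structured Mean-field with Extra Dimensions

### 3.1 Gaussian Likelihood

**Theorem 3 (Risk bound for all stable points).** *Consider (G) under (2), with $p\ge d+1$. There are constants $\eta,n_0,C>0$ and $\mu_0\ge1$ such that, for $n\ge n_0$, the following holds with probability at least $1-e^{-n}$, simultaneously for all $h\in\{1,\dots,T\}$ and $\mu\in[0,\sqrt n]$.*

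*(a) If $\mu\ge\mu_0$, every stable point satisfies*
$$
\mathcal R(q)\le C\Big\{\frac1{nh}+h^2\delta^2+\frac{(1+\mu)^2}{n^2}\Big\}.\tag{4}
$$

*(b) For any $\mu$, including $\mu=0$, the bound (4) holds at every stable point with*
$$
\max_{i,t}|m_{it}|^2\le\eta n,\qquad\max_{i,t}\|\Sigma_{it}\|\le1/a.\tag{5}
$$

With $h=h_*$ and constant $\mu\ge\mu_0$, the bound is $C(\epsilon_{n,T}^2+n^{-2})$. This is the minimax rate whenever $T\lesssim n$ or $L\gtrsim T/n$, which includes the whole range of Theorem 2. Thus, for the same data and tuning, the worst local optimum improves from order at least $\epsilon_{n,T}$ to order $\epsilon_{n,T}^2$ when one coordinate is added. The bound has no logarithmic factor, allows $\alpha=1$, and requires only a strict upper bound on $d$.

The proof starts from a symmetry. Rotating all positions after time $t$ changes only one link of the prior. Consequently, at every critical point,
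$$
\sum_i\mathbf E_q\,x_{it}x_{i(t+1)}'\quad\text{is symmetric for every }t.\tag{6}
$$
In the language of Noether's theorem, the fitted configuration has zero angular momentum. The $p$ position–velocity pairs of the fit then lie close to an isotropic subspace of a $2d$-dimensional symplectic space. Such a subspace has dimension at most $d$. If $p>d$, some fixed latent direction is therefore almost unused over a long time window, and perturbing along it destabilizes any macroscopic error in that window.

### 3.2 Computation and Selection of the Scale

Under (G), write
$$
q_i(x_{i\cdot})\propto\pi(x_{i\cdot})\exp\Big[a\sum_t\big\{y_{it}'x_{it}-\tfrac12x_{it}'(\Lambda_{it}+\mu I)x_{it}\big\}\Big],
$$
with $\Lambda_{it}$ symmetric. Let $\mathcal N$ be the open convex set of parameters $(\Lambda_{it},y_{it})$ for which all these laws are proper. Given a step size $\nu\in(0,1]$, one sweep performs, for $i=1,\dots,n$ in turn and for all $t$,
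$$
\Lambda_{it}\leftarrow(1-\nu)\Lambda_{it}+\nu\sum_{j\ne i}\mathbf E_qx_{jt}x_{jt}',\qquad y_{it}\leftarrow(1-\nu)y_{it}+\nu\sum_{j\ne i}Y_{ijt}m_{jt}.\tag{7}
$$
For $\nu=1$ and $\mu=0$, this is the SMF update of Zhao et al. (2024) with fixed scales. Their message passing computes the required moments at the same cost for any $\nu$ and $\mu$.

**Theorem 4 (Optimality from a random start).** *Assume the setting of Theorem 3(a), and fix $\nu\in(0,1)$.*

*(a) From Lebesgue-almost every start in $\mathcal N$, the iteration (7) converges to a stable point. On the event of Theorem 3, the limit satisfies (4).*

*(b) Let $\alpha<1$. For each power of two $h\le T$, run (7) from a start drawn from a density on $\mathcal N$. Let $\hat q$ be the limit with the smallest value of (3). With probability at least $1-2e^{-n}$,*
$$
\mathcal R(\hat q)\le C\Big\{\frac{L^{2/3}}{n^{4/3}T^{2/3}}+\frac{\log(nT)}{nT}+\frac{\mu^2}{n^2}\Big\}.
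$$

The first two terms in (b) form the rate previously known for the global optimizer. The procedure uses neither $L$ nor a spectral initialization. Taking $\mu=\log n$ avoids the need to know $\mu_0$ when $n$ is large.

### 3.3 Bernoulli Likelihood

**Theorem 5 (Stable points of the tangent-transform objective).** *Consider (B) under (2). There is $p_0=p_0(b,\kappa)$ such that, for fixed $p\ge p_0$ and large $n$, the following holds with probability at least $1-e^{-n}$. For all $h\in\{1,\dots,T\}$ and $\mu\in[1,\sqrt n]$, every stable point satisfies (4).*

Here the almost unused direction comes from averaging over the $p$ coordinates, as in the $1/p$ bounds of Mei et al. (2017). Identity (6) is still what turns consistency into the optimal rate.

## 4 Discussion

For the Gaussian likelihood, $d+1$ is the smallest dimension $p\ge d$ at which local optimization of the SMF objective is statistically safe over the class (2). Choosing the dimension parsimoniously can therefore harm estimation for purely computational reasons.

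Several questions remain. Theorem 4 gives no bound on the number of sweeps. Theorem 2 shows that a start with an everywhere positive density fails with positive probability, but it does not quantify that probability. We do not know whether the ridge, and the associated term $n^{-2}$, can be removed without a condition like (5). For the logistic model, the smallest sufficient dimension is open.

## A Appendix

Except in Section A.1, we work on the event $\mathcal A$ of Lemma 10.

### A.1 Proof of Proposition 1

Place $\lfloor n/(2d)\rfloor$ static nodes at each of $\sqrt b\,e_1,\dots,\sqrt b\,e_d$. This ensures the last condition in (2) and leaves at least $n/2$ free nodes. Take $\lfloor T/h\rfloor$ disjoint intervals $I$ of length $h=h_*$. If $h<T$, let $f_I$ equal $c(nh)^{-1/2}\min(u,h+1-u)/h$ at the $u$th point of $I$, and zero outside $I$. If $h=T$, let $f_I\equiv c(nT)^{-1/2}$.

Give free node $i$ the trajectory $\sum_Is_{iI}f_I(t)e_1$, with $s_{iI}\in\{0,1\}$. For small $c$, condition (2) holds and $\sum_tf_I(t)^2\asymp c^2/n$. Changing one $s_{iI}$ has Kullback–Leibler cost at most $Cc^2$. It changes the inner products between node $i$ and the static nodes on $I$ by a squared distance bounded below by a constant. These sets of entries are disjoint for different $(i,I)$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) gives total squared error of order at least $nT/h$. ∎

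### A.2 Equations for Critical Points

Let $M_t$ have rows $m_{it}$. Put
$$
\Theta_t=M_tM_t'=(\theta_{ijt}),\quad\Delta_t=\Theta_t-\Theta_t^*,\quad S_{it}=m_{it}m_{it}'+\Sigma_{it},\quad g_t=\sum_i\operatorname{tr}\Sigma_{it}.
$$
Let $(\mathcal Lf)_t=2f_t-f_{t-1}-f_{t+1}$, with $f_0=f_1$ and $f_{T+1}=f_T$. The eigenvalues of $\mathcal L$ are $4\sin^2\{\pi l/(2T)\}\ge4l^2/T^2$ for $0\le l<T$. Set
$$
\mu_t=\mu+\frac{1\{t=1\}}{a\sigma_0^2},\qquad Q=\{\lambda\mathcal L+\operatorname{diag}(\mu_t)\}\otimes I_p .
$$
Define the weights $w_{ijt}=2\Psi'\{\operatorname{tr}(S_{it}S_{jt})\}\in(0,1]$, which equal $1$ under (G). Let $R_t$ have zero diagonal and entries $R_{ijt}=w_{ijt}\theta_{ijt}-\tilde Y_{ijt}$. Finally, let
$$
G_{it}=\sum_{j\ne i}w_{ijt}\Sigma_{jt},\qquad H_{it}=\sum_{j\ne i}w_{ijt}S_{jt},\qquad H_i=\operatorname{diag}(H_{i1},\dots,H_{iT}).
$$

Write $\rho'_{it},\rho''_{it}$ for the derivatives of $\rho$ at $|m_{it}|^2$. Differentiating (3) in $m_{it}$ and in $\Sigma_i$ gives
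$$
\lambda(\mathcal Lm_i)_t+\sum_jR_{ijt}m_{jt}+\{G_{it}+(\mu_t+\rho_{it}')I\}m_{it}=0,\tag{A.1}
$$
$$
\Sigma_i=a^{-1}(Q+H_i)^{-1}.\tag{A.2}
$$
Since $\Psi''\le0$ and $w_{ijt}\le1$, stability implies that, for all $V_t\in\mathbb R^{n\times p}$ with rows $V_{it}$,
$$
\begin{aligned}
0\le{}&\sum_t\Big\{\tfrac12\|M_tV_t'+V_tM_t'\|_F^2+\langle R_t,V_tV_t'\rangle\Big\}+\lambda\sum_t\|\nabla V_t\|_F^2\\
&+\sum_{i,t}\Big[V_{it}'\{G_{it}+(\mu_t+\rho'_{it})I\}V_{it}+2\rho_{it}''(m_{it}'V_{it})^2\Big].
\end{aligned}\tag{A.3}
$$

Equation (A.2) gives $\Sigma_{it}\preceq(aH_{it})^{-1}$, so $\operatorname{tr}(H_{it}\Sigma_{it})\le p/a$. If the weights are bounded below, this gives the first inequality in
$$
\sum_{i\ne j}\operatorname{tr}(\Sigma_{it}\Sigma_{jt})\le Cn,\qquad \frac{g_t^2}p\le\sum_{i\ne j}\operatorname{tr}(\Sigma_{it}\Sigma_{jt})+g_t\max_i\|\Sigma_{it}\|.\tag{A.4}
$$
The second follows by expanding $\|\sum_i\Sigma_{it}\|_F^2\ge g_t^2/p$.

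### A.3 Proof of Theorem 2

**The truth.** Splitting the nodes into $d$ nearly equal groups gives a matrix $X^0$ with $X^{0\prime}X^0=nI_d$ and squared row norms at most $2d$. Let $\ell=\lceil\sqrt{2d}/\delta\rceil$, and let $\underline\chi\in(0,1)$ be a small constant depending only on $d$. Let $\chi_t$ have period $4\ell$, equal $1$ on $[0,\ell]$, equal $\underline\chi$ on $[2\ell,3\ell]$, and be linear in between. Then $X_t^*=\chi_tX^0$ satisfies (2) with $b=2d$ and $\kappa=\underline\chi^2$.

Put $k=\lfloor(T-\ell)/(4\ell)\rfloor$ and $t_j=4j\ell+1$ for $0\le j\le k$. Call $((4j-2)\ell,(4j-1)\ell]$ the $j$th weak period, for $1\le j\le k$. The assumptions give
$$
k\ge1,\qquad k\asymp T/\ell\asymp L/n,\qquad h\to\infty,\qquad h/\ell\asymp\epsilon_{n,T}\to0,\qquad\ell=o(nh).
$$

**Good times.** Let $B_t=X^{0\prime}M_t/n\in\mathbb R^{d\times d}$ and $\Pi=X^0X^{0\prime}/n$. Call $t$ *good* if $\|\Delta_t^\circ\|_F\le\chi_t^2n/10$, and *bad* otherwise.

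At a good time, every diagonal entry of $\Delta_t$ is less than $\chi_t^2n/3$. Otherwise, for some $j$,
$$
\Theta_t\succeq\chi_t^2n(\Pi+e_je_j'/3-I/10)-2dI .
$$
Since $|\Pi e_j|^2\le2d/n$, the right side is positive definite on the $(d+1)$-dimensional span of $e_j$ and the columns of $X^0$. This contradicts $\operatorname{rank}\Theta_t\le d$.

Hence $\|\Delta_t\|\le\chi_t^2n/2$ at a good time. Using $B_tB_t'=\chi_t^2I+X^{0\prime}\Delta_tX^0/n^2$ and $M_t'M_t\succeq nB_t'B_t$, we obtain
$$
\sigma_{\min}(B_t)\ge\chi_t/\sqrt2,\qquad\|M_t\|_F^2\le2d\chi_t^2n,\qquad H_{it}\succeq M_t'M_t-m_{it}m_{it}'\succeq cnI.\tag{A.5}
$$

**A constrained minimizer.** Fix signs $s_0=1,s_1,\dots,s_k$ with at least $k/2$ sign changes. There are at least $2^{k-1}$ such choices. The likelihood term in (3) is bounded below, so the Kullback–Leibler term makes the sublevel sets of $F$ compact. Thus $F$ has a minimizer $q$ on the closed set
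$$
\mathcal K_s=\{q\in\mathcal Q:s_j\det B_{t_j}\ge0\text{ for all }j\}.
$$
The covariances are unconstrained, so (A.2) holds. By (A.5), $g_t\le C$ at good times. At all times $\|\Sigma_{it}\|\le\sigma_0^2+T\tau^2=o(n)$, so (A.4) gives $g_t=o(n)$.

For an interval $I$, define
$$
\mathcal E_I(M)=\sum_{t\in I}\|\Delta_t^\circ\|_F^2+\lambda\sum\|\nabla M_t\|_F^2,
$$
where the second sum runs over links with an endpoint in $I$. Suppose that $\tilde M$ agrees with $M$ outside $I$, satisfies the constraints, and has $\|\tilde M_t\|_F^2\le Cn$ on $I$. We claim that
$$
\mathcal E_I(M)\le5\,\mathcal E_I(\tilde M)+Cn|I|.\tag{A.6}
$$
With the covariances fixed, $F$ equals a constant plus
$$
\sum_t\Big\{\tfrac14\|\Delta_t^\circ\|_F^2-\tfrac12\langle E_t,\Delta_t\rangle+\tfrac12\sum_im_{it}'(G_{it}+\mu_tI)m_{it}\Big\}+\frac\lambda2\sum_t\|\nabla M_t\|_F^2 .
$$
For either sequence of means, Lemma 11(a) bounds the noise term at time $t$ by one eighth of its own squared off-diagonal error, plus $Cn$. The third term is nonnegative for $M$. For $\tilde M$ it is at most $Cn(g_t+1)\le Cn+o(1)\|\Delta_t^\circ\|_F^2$, where $\Delta_t$ refers to $M$. Minimality of $q$ now gives (A.6).

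**The constraints are inactive.** Define the reference path $M_t^s=X_t^*\operatorname{diag}(1,\dots,1,z_t)$. Here $z_t$ starts at $s_0$, moves linearly from $s_{j-1}$ to $s_j$ during the first $h$ steps of the $j$th weak period, and is otherwise constant.

Suppose $\det B_{t_j}=0$. Call a weak period *clean* if its middle third contains a good time. Let $t^-$ and $t^+$ be such times in the nearest clean periods to the left and right of $t_j$. If there is none on a side, use $0$ or $T+1$. Let $I=(t^-,t^+)$, and let $N$ be the number of unclean weak periods in $I$. Then $|I|\le C(N+2)\ell$.

If all times in $[t_j,t_j+h)$ are bad, they contribute at least $n^2h/100$ to $\mathcal E_I(M)$. If one is good, (A.5) and the Cauchy–Schwarz inequality show that the increments contribute at least $n^2h/2$. Each unclean period contributes at least $cn^2\ell\ge n^2h$. Therefore
$$
\mathcal E_I(M)\ge(N+2)n^2h/300.
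$$
On $I$, set
$$
\tilde M_t=M_t^s+\sum_\pm(1-|t-t^\pm|/h)_+(M_{t^\pm}-M^s_{t^\pm}),
$$
omitting a term if $t^\pm\notin[1,T]$. This path satisfies the constraints. Its switches and corrections each last $h$ steps and lie in weak periods. By (A.5), their squared size is at most $C_d\underline\chi^2n$, with $C_d$ depending only on $d$. Also $\|\nabla X_t^*\|_F^2\le dn/\ell^2$. Hence
$$
\mathcal E_I(\tilde M)\le(N+2)\{C_d\underline\chi^2+o(1)\}n^2h .
$$
Since $\ell=o(nh)$, this contradicts (A.6) when $\underline\chi$ is small.

Every minimizer on $\mathcal K_s$ therefore satisfies all constraints strictly and is a local minimizer of $F$. The signs of $\det B_{t_0}\det B_{t_j}$ are invariant under a common orthogonal transformation, so different $s$ give inequivalent minimizers.

**The risk.** Applying (A.6) with $I=[1,T]$ and $\tilde M=M^s$ gives $\mathcal E_I(M)\le Ckn^2h$. Thus at least $k/4$ intervals $[t_{j-1},t_j]$ have both $s_{j-1}\ne s_j$ and increment energy at most $Cn^2h$. On such an interval, $\|B_t-B_u\|^2\le C|t-u|/h$, and some segment $[B_t,B_{t+1}]$ contains a singular matrix. By (A.5) and $h\to\infty$, the interval contains at least $ch$ bad times. Hence $\sum_t\|\Delta_t^\circ\|_F^2\ge ckhn^2$, and
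$$
\mathcal R(q)\ge ckh/T\ge c\,\epsilon_{n,T}.
$$

By compactness, for small $\iota>0$, the strict constraints and half this lower bound hold throughout $\{q\in\mathcal K_s:F(q)<\min_{\mathcal K_s}F+\iota\}$. This set is open. A CAVI update moves along a continuous path on which $F$ does not increase (Section A.5), so it cannot leave the set. ∎

### A.4 Proof of Theorems 3 and 5

Let $\mathcal V=\sum_t\sum_{i\ne j}\operatorname{Var}_q(x_{it}'x_{jt})$, where
$$
\operatorname{Var}_q(x_{it}'x_{jt})=m_{it}'\Sigma_{jt}m_{it}+m_{jt}'\Sigma_{it}m_{jt}+\operatorname{tr}(\Sigma_{it}\Sigma_{jt}).
$$
Also put
$$
D^2=\sum_t\|\Delta_t^\circ\|_F^2,\qquad P^2=\lambda\sum_t\|\nabla M_t\|_F^2,\qquad\Gamma=\frac{nT}h+n^2Th^2\delta^2+(1+\mu)^2T .
$$
The bound (4) is equivalent to $D^2+\mathcal V\le C\Gamma$. In this section, constants do not depend on $\mu$ or on $\eta\in(0,1]$.

**Lemma 6 (A priori bounds).** *Let $q$ be a critical point.*

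*(a) If $\mu\ge1$, then $\|\Sigma_{it}\|\le1/a$. Under (G), $\mu|m_{it}|^2\le Cn$. Under (B), $|m_{it}|^2\le b+1$.*

*(b) If (5) holds, then*
$$
\|M_t\|_F^2\le Cn,\qquad g_t\le C\sqrt n,\qquad\mathcal V\le CnT/h,\qquad\sum_t(1+g_t^2)\le C\Gamma .
$$

*Proof.* (a) The first claim follows from (A.2). Under (G), fix $i$ and choose $t$ maximizing $|m_{it}|$. Then $m_{it}'(\mathcal Lm_i)_t\ge0$, so (A.1) gives
$$
\mu|m_{it}|^2\le\sum_{j\ne i}(Y_{ijt}\theta_{ijt}-\theta_{ijt}^2)\le\tfrac14\sum_jY_{ijt}^2\le Cn .
$$
Under (B), choose $(i,t)$ maximizing $s=|m_{it}|^2$. The same argument gives $\rho'(s)s\le ns/2$, so $s\le b+1$.

(b) The first bound follows from (a) under (B). Under (G), choose $t$ maximizing $\|M_t\|_F$ and pair (A.1) with $M_t$. This gives $\langle R_t,\Theta_t\rangle\le0$, so $\|\Theta_t^\circ\|_F\le\|Y_t\|_F\le Cn$. The bound then follows from
$$
\|M_t\|_F^4/p\le\|\Theta_t\|_F^2\le Cn^2+n\|M_t\|_F^2 .
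$$

The weights are bounded below in both models, so (A.4) gives $g_t\le C\sqrt n$. Hence $H_i\preceq CnI$, and
$$
a\operatorname{tr}(H_i\Sigma_i)=Tp-\operatorname{tr}\{Q(Q+H_i)^{-1}\}\le\operatorname{tr}\{Cn(Q+CnI)^{-1}\}\le\sum_{l=0}^{T-1}\frac p{1+ch^2l^2/T^2}\le\frac{CT}h .
$$
Thus $\mathcal V\le C\sum_i\operatorname{tr}(H_i\Sigma_i)\le CnT/h$. Summing the second inequality of (A.4) over $t$ gives the last bound. ∎

In the setting of Lemma 6(b), we can write
$$
R_{ijt}=\omega_{ijt}\Delta_{ijt}-E_{ijt}+\Xi_{ijt},\qquad\omega_0\le\omega_{ijt}\le1,\qquad i\ne j,\tag{A.7}
$$
where $\Xi_t$ has zero diagonal, $\|\Xi_t\|_F^2\le Cn^{3/2}$ and $\sum_t\|\Xi_t\|_F^2\le C\Gamma$. Under (G), take $\omega_0=1$ and $\Xi=0$. Under (B), use $2\Psi'(\theta^2)\theta=\psi(\theta)-1/2$ and the mean value theorem, with $\omega_0=\psi'(b+1)$. Since $\Psi'$ is Lipschitz, $|\Xi_{ijt}|\le C\operatorname{Var}_q(x_{it}'x_{jt})\le C$. The two bounds on $\Xi$ then follow from Lemma 6(b).

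**Lemma 7 (Conservation law).** *Every critical point satisfies (6). Moreover, $J_t=M_t'M_{t+1}-M_{t+1}'M_t$ satisfies $\|J_t\|_F\le C\sqrt{g_t}/h$.*

*Proof.* For a skew-symmetric $\Omega$, replace $x_{iu}$ by $e^{s\Omega}x_{iu}$ for all $i$ and all $u>t$. This defines a curve in $\mathcal Q$. The only term of $F$ that changes is $-\lambda\sum_i\mathbf E_qx_{it}'e^{s\Omega}x_{i(t+1)}$. Its derivative at $s=0$ vanishes for every $\Omega$, which proves (6).

The matrix in (6) equals $M_t'M_{t+1}+\sum_i\Sigma_{it}+\sum_i\operatorname{Cov}_q(x_{it},\nabla x_{it})$. By (A.2), $\operatorname{Var}_q(\nabla x_{it})\preceq I/(a\lambda)$. Therefore
$$
\|J_t\|_F\le2\sum_i\Big(\frac{p\operatorname{tr}\Sigma_{it}}{a\lambda}\Big)^{1/2}\le C\sqrt{g_t}/h.\qquad∎
$$

The next proposition is the only step that uses stability or the extra dimensions.

**Proposition 8 (Stable points have no walls).** *Let $\gamma>0$. Suppose that $p\ge d+1$ under (G), or that $p\ge p_0(b,\gamma)$ under (B). If $\eta$ is small enough, $h\delta\le\eta$, $n^{-1/4}\le\eta$ and $\mu\le\sqrt n$, then every stable point satisfying (5) obeys*
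$$
\|\Delta_t\|_F\le\gamma n,\qquad\|\nabla M_t\|_F\le\gamma\sqrt n\qquad\text{for all }t.\tag{A.8}
$$

*Proof.* Extend all sequences to $t\in\mathbb Z$ by repeated reflection about $1/2$ and $T+1/2$. Condition (2), equation (A.1) and the pointwise bounds above persist. So does (A.3) for finitely supported $V$, because links between copies of $[1,T]$ add nonnegative terms.

Put $A_t=M_t/\sqrt n$. Fix a time $t_0$ and an integer $K\ge2$, and let $\phi_t=\{1-|t-t_0|/(Kh)\}_+$. Constants below do not depend on $K$. Under (B), those written $C_*$ depend only on $b$.

*Step 1: an unused direction suffices.* Let $v\in\mathbb R^p$ be a unit vector. Apply (A.3) to $V_t=\phi_tX_t^*e_lv'$ and sum over $l\le d$. We have $\rho_{it}''\le6n$, $\|G_{it}\|+\mu_t\le C\sqrt n$ and $\rho_{it}'|x_{it}^*|^2\le\rho_{it}'|m_{it}|^2$. Hence
$$
0\le\sum_t\phi_t^2\Big\{14bn|M_tv|^2+\langle R_t,\Theta_t^*\rangle+\sum_i\rho'_{it}|m_{it}|^2+Cn^{3/2}\Big\}+\lambda\sum_t\|\nabla(\phi X^*)_t\|_F^2 .
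$$
Next pair (A.1) with $\phi_t^2M_t$, and use the identity
$$
\langle\nabla M_t,\nabla(\phi^2M)_t\rangle=\|\nabla(\phi M)_t\|_F^2-(\nabla\phi_t)^2\langle M_t,M_{t+1}\rangle .
$$
Dropping nonnegative terms gives
$$
\sum_t\phi_t^2\Big\{\langle R_t,\Theta_t\rangle+\sum_i\rho'_{it}|m_{it}|^2\Big\}+\lambda\sum_t\|\nabla(\phi M)_t\|_F^2\le C_*n^2h/K .
$$

We also have $\lambda\sum_t\|\nabla(\phi X^*)_t\|_F^2\le4n^2h(b/K+K\eta^2)$. By (5), the diagonal of $\Delta_t$ has squared norm at most $C\eta n^2$. Thus (A.7) and Lemma 11(a) give $\langle R_t,\Delta_t\rangle\ge\omega_0\|\Delta_t\|_F^2-C\eta n^2$. Combining these inequalities and dividing by $n^2h$ yields
$$
\frac{\omega_0}h\sum_t\phi_t^2\frac{\|\Delta_t\|_F^2}{n^2}+h\sum_t\|\nabla(\phi A)_t\|_F^2\le\beta:=\frac{C_*}K+\frac{14b}h\sum_t\phi_t^2|A_tv|^2+CK\eta.\tag{A.9}
$$

For $t_0\le t\le t_0+h$, the second sum on the left gives $\|A_t-A_{t_0}\|_F\le\sqrt\beta+C_*/K$. The first shows that one of these times has $\|\Delta_t\|_F^2\le4\beta n^2/\omega_0$. Hence
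$$
\|\Delta_{t_0}\|_F/n+\|\nabla A_{t_0}\|_F\le C_*(\sqrt\beta+1/K+\eta).\tag{A.10}
$$

Under (B), take $v$ to be an eigenvector for the smallest eigenvalue of $\sum_t\phi_t^2A_t'A_t$. The middle term of $\beta$ is then at most $C_*K/p$. Choosing first $K$ large, then $p$ large, and then $\eta$ small proves (A.8). The remaining steps construct $v$ under (G), using only $p>d$.

*Step 2: the fit lies near the true column space.* Divide (A.1) by $n^{3/2}$. The diagonal of $\Delta_t$, the noise $E_t$ and the matrices $G_{it}+\mu_tI$ all have operator norm at most $C\eta n$. Therefore
$$
\big\|h^2(\mathcal LA)_t+(A_tA_t'-\Theta_t^*/n)A_t\big\|_F\le C\eta.\tag{A.11}
$$
Let $O\in\mathbb R^{n\times d}$ be an orthonormal basis for the columns of $X_{t_0}^*$, and put $N_t=(I-OO')A_t$. Since $\|(I-OO')\Theta_t^*\|\le Cn\delta|t-t_0|$,
$$
\big\|h^2(\mathcal LN)_t+N_tA_t'A_t\big\|_F\le C\eta(1+|t-t_0|/h).\tag{A.12}
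$$

Let $t_1$ maximize $\|N_t\|_F^2-\eta^{2/3}(t-t_0)^2/h^2$ over $\mathbb Z$. Then $|t_1-t_0|\le Ch\eta^{-1/3}$, and
$$
2h^2\langle N_{t_1},(\mathcal LN)_{t_1}\rangle\ge h^2(\mathcal L\|N\|_F^2)_{t_1}\ge-2\eta^{2/3}.
$$
Moreover, $\langle N,NA'A\rangle=\|NA'\|_F^2\ge\|NN'\|_F^2\ge\|N\|_F^4/p$. Pairing (A.12) with $N_{t_1}$ therefore gives $\|N_{t_1}\|_F^4\le C\eta^{2/3}$.

By the choice of $t_1$, we have $\|N_t\|_F\le C\eta^{1/6}$ for $|t-t_0|\le h$. By (A.12), the same bound holds for $h^2\|(\mathcal LN)_t\|_F$. The identity
$$
h\nabla N_{t_0}=N_{t_0+h}-N_{t_0}+\sum_{j=1}^{h-1}(h-j)(\mathcal LN)_{t_0+j}
$$
now gives
$$
\|N_{t_0}\|_F+h\|\nabla N_{t_0}\|_F\le C\eta^{1/6}.\tag{A.13}
$$

*Step 3: position and velocity have a common approximate null vector.* Define the $d\times p$ matrices $B_0=O'A_{t_0}$ and $B_1=hO'\nabla A_{t_0}$. Then
$$
B_0'B_1-B_1'B_0=\frac hnJ_{t_0}-h(N_{t_0}'\nabla N_{t_0}-\nabla N_{t_0}'N_{t_0}).
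$$
By Lemma 7 and (A.13), this matrix has norm at most $C\eta^{1/3}$. Because $p>d$, the complex matrix $B_0+\mathrm iB_1$ annihilates a unit vector $z\in\mathbb C^p$. Hence
$$
0=\bar z'(B_0'B_0+B_1'B_1)z+\mathrm i\,\bar z'(B_0'B_1-B_1'B_0)z .
$$
The real symmetric matrix $B_0'B_0+B_1'B_1$ therefore has an eigenvalue at most $C\eta^{1/3}$. Let $v$ be a real unit eigenvector for it. With (A.13), we get
$$
|A_{t_0}v|+h|\nabla A_{t_0}v|\le C\eta^{1/6}.
$$

*Step 4: the direction stays unused.* By (A.11), $h^2|(\mathcal LA)_tv|\le C(|A_tv|+\eta)$. Thus $r_t=|A_tv|+h|\nabla A_tv|+\eta$ satisfies $r_{t\pm1}\le(1+C/h)r_t$. It follows that $|A_tv|\le Ce^{CK}\eta^{1/6}$ on the support of $\phi$, and so
$$
\beta\le C/K+Ce^{CK}\eta^{1/3}.
$$
Choose $K$ large and then $\eta$ small in (A.10). ∎

**Proposition 9 (From consistency to the rate).** *Let $\gamma=\min(\kappa\omega_0/8,\sqrt\kappa/2)$, and let $\delta$ be smaller than a suitable constant. Every critical point satisfying (5) and (A.8) obeys*
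$$
D^2+P^2\le C\Gamma,\qquad\sum_t\mu_t\operatorname{tr}\Delta_t\le C\Gamma .
$$

*Proof.* We suppress the time index where possible. Let $U=X^*(X^{*\prime}X^*)^{-1}$. By (2), $\|U\|\le(\kappa n)^{-1/2}$, the rows of $U$ have norm at most $C/n$, and $\|\nabla U\|_F\le C\|\nabla X^*\|_F/n$. Define
$$
B=U'M,\qquad W=MB'-X^*=\Delta U,\qquad V=M+(W-X^*)B,\qquad Z=\Delta+WW'.
$$
Since $MV'=\Theta+(W+X^*)(W-X^*)'$, the symmetric part of $MV'$ is $Z$. Pairing (A.1) with $V$ gives
$$
0=\sum_t\langle R_t,Z_t\rangle+\sum_{i,t}(\mu_t+\rho'_{it})Z_{iit}+\sum_{i,t}m_{it}'G_{it}V_{it}+\lambda\sum_t\langle\nabla M_t,\nabla V_t\rangle.\tag{A.14}
$$
We bound the four sums from below, using
$$
\|B\|_F\le C,\qquad\|W\|_F\le\gamma\sqrt{n/\kappa},\qquad\|\nabla B\|_F\le\frac{\|\nabla M\|_F}{\sqrt{\kappa n}}+\frac{C\|\nabla X^*\|_F}{\sqrt n}\le1.\tag{A.15}
$$

*The likelihood term.* Splitting $\Delta$ into its diagonal and off-diagonal parts, and using (A.8), gives
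$$
\|WW'\|_F\le\|W\|_F^2\le\frac{2\|\Delta^\circ\|_F^2}{\kappa n}+C\le\frac{\omega_0}4\|\Delta^\circ\|_F+C .
$$
Hence $\|Z^\circ\|_F\le2\|\Delta^\circ\|_F+C$, and
$$
\sum_{i\ne j}\omega_{ij}\Delta_{ij}Z_{ij}\ge\frac{\omega_0}2\|\Delta^\circ\|_F^2-C .
$$
The rank of $Z$ is at most $p+2d$, and $\|\nabla Z\|_F\le C\sqrt n(\|\nabla M\|_F+\|\nabla X^*\|_F)$. Also $\lambda\sum_t\|\nabla X_t^*\|_F^2\le\Gamma$. By (A.7) and Lemma 11(b), the first sum in (A.14) is at least
$$
\omega_0D^2/2-C\sqrt\Gamma\,(D+P+\sqrt\Gamma).
$$

*The penalty term.* We have $Z_{ii}\ge\Delta_{ii}\ge|m_i|^2-b$, so $\rho_i'Z_{ii}\ge0$. If $\Pi$ projects onto the columns of $X^*$, then for any $M$,
$$
\operatorname{tr}\Delta\ge\operatorname{tr}(\Pi\Delta)\ge-\sqrt d\,\|\Delta^\circ\|_F-db.\tag{A.16}
$$
The second sum is therefore at least $\sum_t\mu_t\operatorname{tr}\Delta_t\ge-C\sqrt\Gamma D-C\Gamma$.

*The covariance term.* Completing the square and using $G_i\preceq\sum_j\Sigma_j$,
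$$
\sum_im_i'G_iV_i\ge-\tfrac14\sum_i(V_i-m_i)'G_i(V_i-m_i)\ge-Cn\sum_j\operatorname{tr}(B\Sigma_jB').
$$
For any $z\in\mathbb R^p$ and any $j$, separating row $j$ of $U$ gives
$$
n|Bz|^2\le C\sum_{i\ne j}(m_i'z)^2+C(m_j'z)^2/n .
$$
Average over $z\sim N(0,\Sigma_j)$ and sum over $j$ and $t$. The third sum is then at least $-C(\mathcal V+T)\ge-C\Gamma$.

*The prior term.* Let a bar denote the average over times $t$ and $t+1$. The discrete product rule gives
$$
\nabla V=\nabla M+(\nabla W-\nabla X^*)\bar B+(\bar W-\bar X^*)\nabla B .
$$
From $W+X^*=MB'$ we obtain
$$
\nabla W-\nabla X^*=\nabla M\bar B'+\bar M\nabla B'-2\nabla X^*,\qquad\bar W-\bar X^*=2\bar W-\bar M\bar B'-\tfrac14\nabla M\nabla B'.
$$
Consequently,
$$
\begin{aligned}
\langle\nabla M,\nabla V\rangle={}&\|\nabla M\|_F^2+\|\nabla M\bar B'\|_F^2-\tfrac14\|\nabla M\nabla B'\|_F^2\\
&+\langle\bar M'\nabla M,\nabla B'\bar B-\bar B'\nabla B\rangle+2\langle\nabla M,\bar W\nabla B\rangle-2\langle\nabla M,\nabla X^*\bar B\rangle .
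\end{aligned}
$$
The skew-symmetric part of $\bar M'\nabla M$ is $J/2$, so the fourth term is at least $-C\|J\|_F\|\nabla B\|_F$. By (A.15), the third term is at least $-\|\nabla M\|_F^2/4$. The fifth is at least $-\|\nabla M\|_F^2/4-C\|\nabla M\|_F\|\nabla X^*\|_F$. Young's inequality gives
$$
\langle\nabla M,\nabla V\rangle\ge\tfrac14\|\nabla M\|_F^2-C\big(\|\nabla X^*\|_F^2+\|J\|_F^2/n\big).
$$
By Lemma 7, $\lambda\|J_t\|_F^2/n\le Cg_t$. The last sum in (A.14) is therefore at least $P^2/4-C\Gamma$.

Together these bounds give $D^2+P^2\le C\sqrt\Gamma(D+P+\sqrt\Gamma)$, which proves the first claim. The first, third and fourth sums in (A.14) are then each at least $-C\Gamma$. The second is therefore at most $C\Gamma$, which proves the other claim. ∎

To finish, take $\gamma$ from Proposition 9, and then $p_0$ and a small $\eta$ from Proposition 8. Consider a stable point satisfying (5). If $h\delta>\eta$, Lemma 6(b) gives $\mathcal R(q)\le C$, which implies (4). Otherwise, the two propositions and Lemma 6(b) give $D^2+\mathcal V\le C\Gamma$. This proves Theorem 3(b).

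By Lemma 6(a), condition (5) is automatic under (G) when $\mu\ge\mu_0:=\max(1,C/\eta)$. It is automatic under (B) when $\mu\ge1$ and $n$ is large. This proves Theorems 3(a) and 5. ∎

### A.5 Proof of Theorem 4

**Convergence.** Write $\vartheta_i$ for the parameters of $q_i$. Let $\hat\vartheta_i$ be the undamped update, which depends only on the other blocks. As a function of $\vartheta_i$, the objective is $a^{-1}D_{KL}(q_{\vartheta_i}\|q_{\hat\vartheta_i})$ plus a constant. Its gradient is $a^{-1}\mathcal I(\vartheta_i)(\vartheta_i-\hat\vartheta_i)$, where the Fisher information $\mathcal I$ is positive definite. Thus $F$ decreases along the segment from $\vartheta_i$ to $\hat\vartheta_i$.

The polygonal path of the iteration therefore stays in a compact sublevel set. With constants that may depend on the data and the start, successive sweeps satisfy
$$
F(\vartheta^l)-F(\vartheta^{l+1})\ge c|\vartheta^{l+1}-\vartheta^l|^2,\qquad|\operatorname{grad}F(\vartheta^l)|\le C|\vartheta^{l+1}-\vartheta^l| .
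$$
Let $F_\infty=\lim_lF(\vartheta^l)$. Since $F$ is real analytic, the Łojasiewicz inequality $|F-F_\infty|^{1-r}\le C|\operatorname{grad}F|$ holds near an accumulation point, for some $r\in(0,1)$. In that neighborhood,
$$
|\vartheta^{l+1}-\vartheta^l|\le C\big[\{F(\vartheta^l)-F_\infty\}^r-\{F(\vartheta^{l+1})-F_\infty\}^r\big].
$$
Telescoping proves convergence, as in Absil et al. (2005). At the limit, each $q_i$ minimizes $F$ given the other factors. The limit is therefore a critical point on $\mathcal Q$.

**Stability.** Each block update has Jacobian determinant $(1-\nu)^{\dim\vartheta_i}\ne0$. We use Theorem 2 of Lee et al. (2019): for a $C^1$ self-map of a manifold with everywhere invertible derivative, the set of starts converging to a fixed point whose derivative has spectral radius above one has measure zero.

At a fixed point, decompose the Hessian as $\mathsf H=\mathsf D+\mathsf L+\mathsf L'$, with $\mathsf D\succ0$ block diagonal and $\mathsf L$ strictly block lower triangular. The derivative of a sweep is $\mathsf T=I-(\mathsf D/\nu+\mathsf L)^{-1}\mathsf H$. For $f(z)=z'\mathsf Hz$ and $u=\mathsf Tz-z$,
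$$
f(\mathsf Tz)-f(z)=-(2/\nu-1)\,u'\mathsf Du\le-c|\mathsf Hz|^2\le-c'|f(z)| .
$$
If $f(z)<0$ for some $z$, then $|f(\mathsf T^lz)|$ grows geometrically, so $\mathsf T$ has spectral radius above one. For almost every start, the limit therefore has $\mathsf H\succeq0$. Varying the $y_{it}$ produces every change of means with fixed covariances, so the limit is stable. This proves (a).

**Selection.** Put $\mathcal D(q)=n(n-1)T\,\mathcal R(q)$. There is a number $F^*$, independent of $q$ and $h$, such that
$$
F(q)-F^*=\frac{\mathcal D(q)}4-\frac12\sum_t\langle E_t,\Delta_t\rangle+\frac{D_{KL}(q\|\pi)}a+\frac\mu2\sum_t(\operatorname{tr}\Delta_t+g_t).\tag{A.17}
$$
We bound this from below by the change-of-measure argument of Alquier and Ridgway (2020) and Yang et al. (2020). For fixed positions, the variable
$$
\exp\sum_t\sum_{i<j}\Big\{aE_{ijt}(x_{it}'x_{jt}-\theta^*_{ijt})-\tfrac12a^2\sigma^2(x_{it}'x_{jt}-\theta^*_{ijt})^2\Big\}
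$$
has expectation at most one. Integrate it over $\pi$, then apply Markov's inequality, a union bound over the grid, and the Donsker–Varadhan inequality. With probability at least $1-e^{-n}$, for every $q$ and every $h$ in the grid,
$$
\frac12\sum_t\langle E_t,\Delta_t\rangle\le\frac\alpha4\mathcal D(q)+\frac{D_{KL}(q\|\pi)+2n}a .
$$
With (A.16), this gives
$$
F(q)-F^*\ge\frac{1-\alpha}8\mathcal D(q)-C(n+\mu^2T).\tag{A.18}
$$

Now take the grid value $h\in(h_*/2,h_*]$ and its limit $q$. Then $h\delta\le C\epsilon_{n,T}\le\eta$, and $\Gamma\le Cn^2T(\epsilon_{n,T}^2+\mu^2/n^2)$. By Lemma 6, Proposition 9 and Lemma 11(b), every term on the right of (A.17) other than the divergence is at most $C\Gamma$.

Let $Q_0=Q-\mu I$, so that $aQ_0$ is the prior precision. By (A.2) and $H_i+\mu I\preceq CnI$,
$$
D_{KL}(q\|\pi)\le\frac a2P^2+\frac{\|M_1\|_F^2}{2\sigma_0^2}+\frac n2\log\det(I+CnQ_0^{-1}).
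$$
We have $\|Q_0^{-1}\|\le\operatorname{tr}Q_0^{-1}\le CT^2$ and $Q_0\succeq\lambda\mathcal L\otimes I_p$. The log determinant is therefore at most
$$
p\log(1+CnT^2)+p\sum_{l\ge1}\log\Big(1+\frac{CT^2}{h^2l^2}\Big)\le C\{\log(nT)+T/h\}.
$$
Hence $F(q)-F^*\le C\{\Gamma+n\log(nT)\}$. The selected limit has no larger objective value, and (A.18) proves (b). ∎

### A.6 Auxiliary Lemmas

**Lemma 10 (Noise event).** *With probability at least $1-e^{-n}$, the following event $\mathcal A$ holds: $\|\sum_{t\in I}E_t\|\le C\sqrt{n|I|}$ for every interval $I\subset\{1,\dots,T\}$.*

*Proof.* A symmetric matrix whose upper entries are independent and centered, with sub-Gaussian norms at most $s$, has norm at most $Cs(\sqrt n+u)$ with probability at least $1-4e^{-u^2}$ (Vershynin, 2018, Corollary 4.4.8). Take $s=C\sqrt{|I|}$ and $u=3\sqrt n$. A union bound over at most $T^2\le e^{2n}$ intervals completes the proof. ∎

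**Lemma 11 (Noise against low-rank paths).** *On $\mathcal A$, the following hold for all matrices $Z_t$ of rank at most a fixed $r$, and all $h\in\{1,\dots,T\}$.*

*(a) $|\langle E_t,Z_t\rangle|\le C\sqrt n\,\|Z_t^\circ\|_F$.*

*(b) $|\sum_t\langle E_t,Z_t\rangle|\le C\sqrt{nT/h}\,\big(\sum_t\|Z_t^\circ\|_F^2+h^2\sum_t\|\nabla Z_t\|_F^2\big)^{1/2}$.*

*Proof.* Let $\Pi_S$ project onto a uniformly random subset of the coordinates. Then $Z^\circ=4\,\mathbf E\,\Pi_SZ(I-\Pi_S)$. The random matrix has rank at most $r$ and mean squared Frobenius norm $\|Z^\circ\|_F^2/4$. So the nuclear norm of $Z^\circ$ is at most $2\sqrt r\|Z^\circ\|_F$. Since $E_t$ has zero diagonal, (a) follows.

For (b), partition time into $\lfloor T/h\rfloor$ intervals with lengths in $[h,2h)$. In each interval $I$, let $u$ minimize $\|Z_t^\circ\|_F$. Summation by parts from $u$, together with the nuclear norm bound, gives
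$$
\Big|\sum_{t\in I}\langle E_t,Z_t\rangle\Big|\le C\sqrt{nh}\Big(\|Z_u^\circ\|_F+\sum_{t,t+1\in I}\|\nabla Z_t\|_F\Big)\le C\sqrt n\Big(\sum_{t\in I}\|Z_t^\circ\|_F^2+h^2\sum_{t,t+1\in I}\|\nabla Z_t\|_F^2\Big)^{1/2}.
$$
Sum over the intervals and apply the Cauchy–Schwarz inequality. ∎
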